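\documentclass[prl,onecolumn,notitlepage]{revtex4-1}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\bJ}{\mathbf{J}}
\newcommand{\bG}{\mathbf{G}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\re}{\operatorname{Re}}

\begin{document}
\title{Closed-form spectra of random regular graphs with directed loops}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study random directed Husimi graphs, in which every vertex lies on $k$ directed loops of length $\ell$. For all fixed $k\ge2$ and $\ell\ge3$ we solve the cavity equations of Metz, Neri and Boll\'e in closed form, and we prove that the eigenvalue distribution of the adjacency matrix converges in probability to the resulting density. The support is a filled hypotrochoid, and the trivial eigenvalue $k$ is asymptotically the only outlier. We deduce the limits of the spectral gap and of the eigenratio, and show that the limiting gap increases strictly with $\ell$.
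\end{abstract}
\maketitle

The eigenvalues of a network determine how fast a random walk on it mixes and whether oscillators placed on its vertices can synchronize \cite{BP}. The basic solvable model is the undirected random regular graph, whose spectrum follows the Kesten-McKay law \cite{KM}. Many networks differ from this model in two ways: their links have a direction, and they contain many short loops. Direction is a serious mathematical obstacle, since the eigenvalue distribution of a non-normal matrix need not be determined by the local structure of its graph \cite{BC}.

Metz, Neri and Boll\'e \cite{MNB} combined both features in the regular directed Husimi graph. With the cavity method they obtained a nonlinear matrix equation for its spectral density, which they solved numerically for finite loop length $\ell$ and explicitly for $\ell\to\infty$. The latter formula is the \textit{oriented Kesten-McKay law}. Further cavity calculations identified the boundary of the support at finite $\ell$ as a hypotrochoid \cite{BMN,ARS}. These works do not prove that the eigenvalues of the finite graphs follow the predictions. For related computations with infinite operators in free probability, see \cite{HL,BL}.

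For random regular digraphs without a positive density of short loops the picture is now rigorous. Outliers were excluded in \cite{Coste}, and He and Huang \cite{HH} recently proved the oriented Kesten-McKay law for every fixed degree $\ge 2$. Their proof uses a column transposition, which has rank one and preserves their ensemble. Such a move destroys the loops of a Husimi graph. For finite $\ell\ge3$ we know of no earlier formula for the density, and of no published proof of convergence.

Here we supply both, for all fixed $\ell\ge3$ and $k\ge2$, and we also exclude outliers. A change of variables based on the Poisson kernel solves the cavity equations. Convergence rests on a polynomial lower bound for the smallest singular value, which we obtain from a loop-preserving move of rank two. To analyze this move we extend the expansion and entropy arguments of \cite{HH} from a single approximate eigenvector to polynomial relations among several left and right ones. Outliers are handled with the polynomial method of \cite{CGTV}.

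\paragraph{Random regular graphs with directed loops}

Fix $k\ge2$ and $\ell\ge3$, and let $N\to\infty$ through the values for which $\ell$ divides $n=kN$. Give each of $N$ vertices $k$ \textit{slots}. Let $\Omega$ be the set of slots and $\bar x$ the vertex that owns the slot $x$. Let $\sigma$ be uniform among the permutations of $\Omega$ whose cycles all have length $\ell$. Thus $\sigma=\pi^{-1}\sigma_0\pi$, with $\sigma_0$ fixed and $\pi$ a uniform permutation. For each $x\in\Omega$ draw an arc from $\bar x$ to $\overline{\sigma x}$. The cycles of $\sigma$ are the \textit{loops}, and $J_{ij}$ is the number of arcs from $i$ to $j$.

Let $\omega$ rotate the $k$ slots of each vertex cyclically. Permutations act on $\C^\Omega$ by $(\sigma f)(x)=f(\sigma x)$. With $(Ev)(x)=v(\bar x)$ we have
\begin{equation}
\bJ=E^T\sigma E,\qquad E^TE=k,\qquad \Pi:=EE^T=1+\omega+\dots+\omega^{k-1}.
\label{model}
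\end{equation}
Replacing $\sigma$ by $\sigma^{-1}$ transposes $\bJ$. The constant vector $\one$ has eigenvalue $k$, and $\one^\perp$ is invariant.

The \textit{incidence graph} $\cB$ has the vertices and the loops as nodes and the slots as edges. It is a biregular configuration model, so its numbers of short cycles are asymptotically independent Poisson variables \cite{Bol}. In particular, a ball of fixed radius around a uniform slot is a tree with probability $1-o(1)$, which we abbreviate as w.h.p. Also, with probability bounded below, each loop has $\ell$ distinct vertices and two loops share at most one vertex. Our theorems therefore hold as well for a uniformly chosen system of loops with these two properties. Constants $c,C$ may change from line to line and never depend on $N$.

\paragraph{Spectra for arbitrary loop length}

For $0\le r<1$ and $j\ge2$ put
\[
[j]=1+r+\dots+r^{j-1},\qquad \varphi_j(r)=1-\frac{j^2r^{j-1}}{[j]^2}.
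\]
Writing $r=e^{-2t}$ gives $\varphi_j=1-(j\sinh t/\sinh jt)^2$, so $0<\varphi_j\le\varphi_{j+1}$. Let $r_*\in(0,1)$ be the root of
\begin{equation}
(k-1)(r+r^2+\dots+r^{\ell-1})=1 .
\label{rstar}
\end{equation}

\begin{theorem}\label{main}
Fix $k\ge2$ and $\ell\ge3$. The hypotrochoid
\begin{equation}
\theta\mapsto r_*^{-1/2}e^{i\theta}+(k-1)\,r_*^{(\ell-1)/2}e^{-i(\ell-1)\theta}
\label{hypo}
\end{equation}
is a smooth Jordan curve. The map
\begin{equation}
s\mapsto\lambda=k\,\frac{[\ell-1]\,s+\bar s^{\,\ell-1}}{[\ell]},\qquad r=|s|^2,
\label{chart}
\end{equation}
is a diffeomorphism from the disc $|s|^2\le r_*$ onto the closed region $\cD$ bounded by this curve. The empirical eigenvalue distribution of $\bJ$ converges weakly, in probability, to the probability measure on $\cD$ with density
\begin{equation}
\rho(\lambda)=\frac1\pi\left(\frac{k}{k^2-|\lambda|^2}\right)^2
\left(k\,\frac{\varphi_\ell(r)}{\varphi_{\ell-1}(r)}-1\right).
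\label{density}
\end{equation}
\end{theorem}

\begin{theorem}\label{edge}
For fixed $k\ge2$ and $\ell\ge3$, the spectrum of $\bJ$ on $\one^\perp$ converges to $\cD$ in Hausdorff distance, in probability.
\end{theorem}

The last factor of eq.~(\ref{density}) is at least $k-1$. As $\ell\to\infty$ it tends to $k-1$, while $r_*\to1/k$ and $\cD$ tends to the disc $|\lambda|^2\le k$. This recovers the oriented Kesten-McKay law. For triangles the parameter $s$ can be eliminated:
\begin{equation}
\rho(\lambda)=\frac{k}{3\pi}\sum_{\zeta^3=1}\frac1{(k+2\re\zeta\lambda)^2}
-\frac1\pi\left(\frac{k}{k^2-|\lambda|^2}\right)^2
\qquad(\ell=3,\ \lambda\in\cD).
\label{triangle}
\end{equation}
The main probabilistic input is the following estimate.

\begin{theorem}\label{smin}
Fix $k\ge2$, $\ell\ge3$ and a number $z\in\C$ that is not an algebraic integer. There is $K=K(k,\ell,z)$ such that $\|(\bJ-z)^{-1}\|\le N^K$ w.h.p.
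\end{theorem}

We first treat the infinite graph, then exclude outliers, then prove Theorem~\ref{smin}, and finally combine these steps.

\paragraph{Solution of the cavity equations}

Let $\bA$ be the adjacency operator of the infinite directed Husimi graph, whose incidence graph is a tree. Let $\tau$ denote the diagonal matrix element at a root vertex. By local convergence, normalized traces of polynomials in $\bJ,\bJ^T$ converge in probability to their values under $\tau$. Hence $\tau$ is a trace on the algebra generated by $\bA,\bA^*$. Let $\nu_z$ be the distribution of $|\bA-z|$ under $\tau$, and put $U(z)=\int\log t\,d\nu_z(t)$.

\begin{proposition}\label{brown}
The assertions of Theorem~\ref{main} about eqs.~(\ref{hypo}) and (\ref{chart}) hold. Moreover $\nu_z([0,t])\le Ct$ for all $z\in\C$ and $t>0$, and $\Delta U/2\pi=\rho\,1_{\cD}$ as distributions. For $\ell=3$, eq.~(\ref{triangle}) holds.
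\end{proposition}

\begin{proof}
\textit{The change of variables.} For $|s|<1$ write $r=|s|^2$, $\xi=s^\ell$, $L=[\ell]$ and $M=[\ell-1]$, so that $L=1+rM=M+r^{\ell-1}$. Let $\langle\cdot\rangle$ be the average over the $\ell$th roots of unity $\zeta$. The expansion
$(1-r)|\zeta-s|^{-2}=\sum_{j\ge0}(s\bar\zeta)^j+\sum_{j\ge1}(\bar s\zeta)^j$ gives
\begin{equation}
\langle|\zeta-s|^{-2}\rangle=\frac{L}{|1-\xi|^2},\qquad
w(s):=\frac{\langle\zeta|\zeta-s|^{-2}\rangle}{\langle|\zeta-s|^{-2}\rangle}
=\frac{Ms+\bar s^{\,\ell-1}}{L}.
\label{poisson}
\end{equation}
Thus the map (\ref{chart}) is $kw(s)$, and
\begin{equation}
\bar s\,w=1-\frac{1-\bar\xi}{L},\qquad 1-|w|^2=\frac{M|1-\xi|^2}{L^2}.
\label{wids}
\end{equation}
Let $p_s(\zeta)$ be proportional to $|\zeta-s|^{-2}$, with $\langle p_s\rangle=1$. On the unit circle $1/p_s$ agrees with the real affine function
\[
a_s(\zeta)=\frac{L(1+r)}{|1-\xi|^2}-2\re(\gamma\zeta),\qquad
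\gamma:=\frac{L\bar s}{|1-\xi|^2}.
\]
If $w(s)=w(s')=w$, then $\langle p_{s'}/p_s\rangle=a_s(w)=\langle p_s/p_s\rangle=1$, and likewise $\langle p_s/p_{s'}\rangle=1$. Since $t+1/t\ge2$, with equality only at $t=1$, the two weights coincide. As $\ell\ge3$, this forces $a_s=a_{s'}$ and then $s=s'$. So $w$ is injective.

Put $L'=dL/dr$ and $b=(\ell-1)L-rL'$. These polynomials satisfy
\[
(1-r)L'=L-\ell r^{\ell-1}=M-(\ell-1)r^{\ell-1},\qquad
(1-r)b=\ell-L=\ell-1-rM,\qquad L^2-L-rL'=r^\ell b .
\]
Differentiation gives
\[
w_s=\frac{L'(1-\bar\xi)}{L^2},\qquad
w_{\bar s}=\frac{b\,\bar s^{\,\ell-2}(1-\xi)}{L^2},\qquad
\gamma_s=\frac{\bar s}{s}\,\frac{rL'+(L+b)\xi}{(1-\xi)|1-\xi|^2},\qquad
\gamma_{\bar s}=\frac{L+rL'+b\bar\xi}{(1-\bar\xi)|1-\xi|^2},
\]
and therefore
\begin{align*}
|w_s|^2-|w_{\bar s}|^2&=\frac{|1-\xi|^2(L'^2-r^{\ell-2}b^2)}{L^4}
=\frac{|1-\xi|^2M^2\varphi_{\ell-1}}{(1-r)L^3},\\
w_s\gamma_{\bar s}-w_{\bar s}\gamma_s&=\frac{L'(L+rL')-r^{\ell-1}b(L+b)}{L^2|1-\xi|^2}
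=\frac{L\varphi_\ell}{(1-r)|1-\xi|^2}.
\end{align*}
The first line is positive, so $w$ is a diffeomorphism onto its image. Dividing the second line by the first gives
\begin{equation}
\frac{\partial\gamma}{\partial\bar w}=\frac{\varphi_\ell}{\varphi_{\ell-1}}\,\frac1{(1-|w|^2)^2}.
\label{dgamma}
\end{equation}

Next let $\psi(u)=1/u+(k-1)u^{\ell-1}$. By eq.~(\ref{rstar}) and the strict inequality of arithmetic and geometric means, $(k-1)(\ell-1)r_*^{\ell/2}<1$. Since
\[
\psi(u)-\psi(u')=\frac{u'-u}{uu'}\Big(1-(k-1)uu'\sum_{j=0}^{\ell-2}u^ju'^{\,\ell-2-j}\Big),
\]
the map $\psi$ is injective with nonzero derivative on $0<|u|^2\le r_*$. At $r=r_*$ we have $L=k/(k-1)$ and $kM/L=1/r$, so $kw(s)=\psi(\bar s)$. This is the curve (\ref{hypo}). By invariance of domain and the Jordan curve theorem, $kw$ maps the open disc $|s|^2<r_*$ onto the inside of the curve, and $\psi$ maps the punctured open disc onto the outside.

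\textit{The cavity equation.} Put $B=\bA-z$. For $\eta>0$, $\alpha\in\C$ and $\beta\in\mathbb R$ define
\[
\mathbf H=\begin{pmatrix}\eta&B\\-B^*&\eta\end{pmatrix},\qquad
q(\alpha,\beta)=\begin{pmatrix}\beta&\alpha\\-\bar\alpha&\beta\end{pmatrix},
\qquad\text{so that}\quad q(\alpha,\beta)^{-1}=\frac{q(-\alpha,\beta)}{|\alpha|^2+\beta^2}.
\]
Let $U_\eta=\frac12\tau\log(\eta^2+B^*B)$. Since $\tau$ is a trace, the $2\times2$ block of $\mathbf H^{-1}$ at the root is $\mathcal G=q(\bar m_\eta,d_\eta)$, where
\[
m_\eta=2\partial_zU_\eta,\qquad d_\eta=\eta\,\tau\big((\eta^2+B^*B)^{-1}\big)>0 .
\]
Every compression of $\mathbf H$ has real part $\eta$, so all Schur complements exist. Removing the root leaves $k$ isomorphic branches. Hence $\mathcal G^{-1}=q(-z,\eta)+k\Sigma$, where $\Sigma$ is the contribution of one branch. Removing a whole loop leaves $k-1$ such branches at each of its vertices. The Schur complement on the loop therefore has the on-site term
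\begin{equation}
q(-z,\eta)+(k-1)\Sigma=\tfrac1k\,q(-z,\eta)+\tfrac{k-1}{k}\,\mathcal G^{-1}=:q(-\alpha,\beta),\qquad\beta>0 .
\label{cav}
\end{equation}
Diagonalizing the loop gives $\mathcal G=\langle q(\zeta-\alpha,\beta)^{-1}\rangle$. Together with eq.~(\ref{cav}), this is the cavity equation of \cite{MNB} in another basis.

Since $\beta>0$, there is a unique $|s|<1$ with $s/(1+r)=\alpha/(1+|\alpha|^2+\beta^2)$. With $\kappa=(1+|\alpha|^2+\beta^2)/(1+r)$ we have
\[
|\zeta-\alpha|^2+\beta^2=\kappa|\zeta-s|^2,\qquad\alpha=\kappa s,\qquad\beta^2=(\kappa-1)(1-\kappa r).
\]
In particular $\kappa>1$ and $\kappa r<1$. Equation~(\ref{poisson}) gives $\mathcal G=I\,q(\alpha-w,\beta)$ with $I=L/(\kappa|1-\xi|^2)$, that is,
\begin{equation}
m_\eta=\frac{L(\bar s-\bar w/\kappa)}{|1-\xi|^2},\qquad d_\eta=\frac{L\beta}{\kappa|1-\xi|^2}.
\label{md}
\end{equation}
Under the weight $p_s$ the variable $\zeta$ has mean $w$ and variance $1-|w|^2$. Hence
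\[
I(|\alpha-w|^2+\beta^2)=1-I(1-|w|^2)=1-\frac{M}{\kappa L}.
\]
With $t=\eta/\beta$, the two components of eq.~(\ref{cav}) now read $(k-1)/(1-M/(\kappa L))=k-t$ and $z=(k-t)w+t\alpha$. Thus $0<t<1$ and
\begin{equation}
\kappa=\frac ML\,\frac{k-t}{1-t},\qquad z=\kappa s+\frac{k-t}{L}\,\bar s^{\,\ell-1}.
\label{solved}
\end{equation}
It follows that $\kappa>kM/L\ge k(\ell-1)/\ell\ge4/3$. Then $\kappa r<1$ gives $k(L-1)<L$, which means $r<r_*$. As $\beta\le\sqrt\kappa$, eq.~(\ref{md}) bounds $m_\eta$ and $d_\eta$ uniformly in $z$ and $\eta$. Consequently $\nu_z([0,\eta])\le2\eta d_\eta\le C\eta$, and $U_\eta\to U$ uniformly.

\textit{The limit $\eta\to0$.} Fix $z$ off the curve. By eq.~(\ref{solved}), $\kappa s$ is bounded. If $\kappa\to\infty$ along a subsequence, then $\kappa r\to0$, $\beta\to\infty$ and $t\to1$, contradicting $t\beta=\eta$. So $(s,\kappa,t)$ stays in a compact set, and at every limit point either $t=0$ or $\kappa r=1$.

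If $t=0$, then $z=kw(s)$ and $\kappa=kM/L$. If $\kappa r=1$, then eq.~(\ref{solved}) gives $k-t=(k-1)L$ and $z=\psi(\bar s)$. The position of $z$ thus selects the case and determines $s$. By eqs.~(\ref{wids}) and (\ref{md}), $m_\eta$ converges boundedly to
\[
m(z)=\gamma-\frac{\bar w}{k(1-|w|^2)}\quad\text{inside},\qquad
m(z)=\frac{\bar s}{1-\bar s^{\,\ell}}\quad\text{outside}.
\]
Both expressions are smooth up to the curve. They agree on it, because the two values of $\kappa$ agree there. So $\Delta U/2\pi=\pi^{-1}\partial_{\bar z}m$ has no singular part. It vanishes outside, where $\bar s=\psi^{-1}(z)$ is holomorphic. Inside it equals
\[
\frac1{\pi k}\Big(\frac{\partial\gamma}{\partial\bar w}-\frac1{k(1-|w|^2)^2}\Big),
\]
which is eq.~(\ref{density}) by eq.~(\ref{dgamma}).

For $\ell=3$ a weight is determined by its mean, so $p_s(\zeta)=1+2\re(\bar\zeta w)$. From $1/p_s=a_s$ we get $\gamma=-\langle\bar\zeta/p_s\rangle$. Hence $\partial\gamma/\partial\bar w=\langle p_s^{-2}\rangle$, which gives eq.~(\ref{triangle}).
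\end{proof}

\paragraph{Traces and the absence of outliers}

The operators $\omega$ and $\sigma$ define a representation $a\mapsto a_N$ of the group algebra of $\Gamma=\mathbb Z_k*\mathbb Z_\ell$. The \textit{length} of $g\in\Gamma$ is the number of syllables in its normal form. We write $a(g)$ for the coefficients of $a$, and $\|a\|_\Gamma$ for its operator norm on $\ell^2(\Gamma)$.

The next two lemmas carry the method of \cite{CGTV} over to our ensemble. Uniformly random homomorphisms from $\Gamma$ to a symmetric group were treated in \cite{BJ}. That ensemble differs from ours, since it allows cycles of every length dividing $\ell$ or $k$.

\begin{lemma}\label{trace}
Let $a\in\C[\Gamma]$ be self-adjoint, with spectral measure $\mu_0$ at the identity in $\ell^2(\Gamma)$. There is a compactly supported distribution $\mu_1$ such that, for smooth $f$,
\[
|\E\Tr f(a_N)-n\mu_0(f)-\mu_1(f)|\le C\|f\|_{C^{10}}/n,\qquad|\mu_1(f)|\le C\|f\|_{C^{10}} .
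\]
Its moments are $\mu_1(t^j)=\sum_ga^j(g)d(g)$. Here $d(g)=0$ if $g$ has finite order, and otherwise $d(g)$ is the number of $m\ge1$ for which $g$ is an $m$th power.
\end{lemma}

\begin{proof}
An element $g\ne1$ of finite order is conjugate into a factor and has no fixed slot. An element of infinite order may be conjugated to be cyclically reduced, say of length at most $q$. The trajectory of a fixed slot is then a closed, cyclically non-backtracking walk in $\cB$. Its \textit{pattern} records which of the visited slots are related by which powers of $\omega$ or $\sigma$. A pattern with $e$ slots, $e_1$ vertices and $e_2$ loops contributes
\[
\prod_{i<e_1}(n-ki)\prod_{i<e_2}(n-\ell i)\Big/\prod_{i<e}(n-i)
\]
to $\E\Tr g_N$ when $n\ge q$, with all products starting at $i=0$. Every node of the pattern has degree at least two, so $e_1+e_2\le e$. Equality means that the walk winds $m$ times around a single cycle. There is exactly one such pattern for each $m$ for which $g$ is an $m$th power. So $\E\Tr g_N\to d(g)$.

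Now let $f$ be a polynomial of degree $j\ge1$. Let $\|f\|$ be its supremum on $[-\|a\|_1,\|a\|_1]$, and let $q=O(j)$ bound the lengths that occur in $f(a)$. The formula above shows that $n^{-1}\E\Tr f(a_N)=\Phi(1/n)$ for $n\ge q$, where
\[
\Phi(t)=P(t)\Big/\prod_{i<q}(1-it),\qquad\deg P\le q .
\]
We have $|\Phi(1/n)|\le\|f\|$ and $\Phi(0)=\mu_0(f)$. Define $\mu_1(f)=\Phi'(0)$, which has the stated moments.

Put $t_0=(4k\ell q^2)^{-1}$. On $[0,t_0]$ the denominator lies in $[\frac12,1]$, and the allowed points $1/n$ are at most $t_0/(4q^2)$ apart. Markov's inequality $\sup|P'|\le2q^2t_0^{-1}\sup|P|$ on this interval gives first $\sup|P|\le2\|f\|$. Applied to numerator and denominator, it then gives $|\Phi'|\le Cq^4\|f\|$ and $|\Phi''|\le Cq^8\|f\|$. Hence
\[
|\mu_1(f)|\le Cj^4\|f\|,\qquad|\E\Tr f(a_N)-n\mu_0(f)-\mu_1(f)|\le Cj^8\|f\|/n .
\]
The second bound is Taylor's formula if $1/n\le t_0$, and follows from the first otherwise. The $j$th Chebyshev coefficient of a smooth $f$ is $O(j^{-10}\|f\|_{C^{10}})$, so summation over $j$ finishes the proof.
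\end{proof}

\begin{lemma}\label{norm}
Let $a,b\in\C[\Gamma]$, with $a$ self-adjoint and $|a(g)|\le b(g)$ for all $g$. For every $\varepsilon>0$, w.h.p. $\|a_N|_{\one^\perp}\|\le\|b\|_\Gamma+\varepsilon$.
\end{lemma}

\begin{proof}
Restricting the trace to $\one^\perp$ replaces $\mu_1$ by a distribution $\mu_1'$ with moments $\sum_ga^j(g)(d(g)-1)$. Their moduli are at most $Cj\sum_{g\in\mathcal P}b^j(g)$, where $\mathcal P$ consists of the elements of finite order and the proper powers.

A proper power of infinite order can be written $g=h\cdot v\cdot v\cdot v^{m-2}\cdot h^{-1}$, with $m\ge2$ and $v$ cyclically reduced. This can be done so that the only reduction is the merging of at most one pair of syllables. Each prefix of a normal form is a cut point of the Cayley graph. So a walk from $1$ to $g$ with steps in the support of $b$ passes within a bounded distance of $h,hv,hv^2,hv^m$, in this order. Let $F_i(h)$ be the sum of $b^i(h_1hh_2)$ over $h_1,h_2$ in a sufficiently large fixed ball. Then
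\[
b^j(g)\le\sum_{j_1+\dots+j_5=j}F_{j_1}(h)F_{j_2}(v)F_{j_3}(v)F_{j_4}(v^{m-2})F_{j_5}(h^{-1}),
\qquad\|F_i\|_\infty\le\|F_i\|_2\le C\|b\|_\Gamma^i .
\]
Sum over $h$ and over $v$ by Cauchy-Schwarz, and note that only $m\le Cj$ contributes. Elements of finite order have the form $h\cdot v\cdot h^{-1}$ with $v$ in a factor, and are treated in the same way with three pieces. We obtain $|\mu_1'(t^j)|\le Cj^C\|b\|_\Gamma^j$.

A compactly supported distribution $\mu$ is supported in $|t|\le\limsup_j|\mu(t^j)|^{1/j}$ (Lemma 4.9 of \cite{CGTV}). Thus $\mu_1'$, like $\mu_0$, is supported in $|t|\le\|b\|_\Gamma$. Take a smooth $f\ge0$ that vanishes near this interval and equals $1$ for $|t|\ge\|b\|_\Gamma+\varepsilon$. Lemma~\ref{trace} gives $\E\Tr f(a_N|_{\one^\perp})=O(1/n)$.
\end{proof}

\begin{proposition}\label{out}
For every $\varepsilon>0$, w.h.p. all eigenvalues of $\bJ$ on $\one^\perp$ lie within distance $\varepsilon$ of $\cD$.
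\end{proposition}

\begin{proof}
Let $B(u)=(u\sigma+\dots+u^{\ell-1}\sigma^{\ell-1})(\Pi-1)$. Then $(1-u\sigma)(1-B(u))=1+u^\ell(\Pi-1)-u\sigma\Pi$. By eq.~(\ref{model}) this yields an identity of Ihara-Bass type,
\begin{equation}
E^T(1-u\sigma)(1-B(u))=u\,(\psi(u)-\bJ)E^T .
\label{ihara}
\end{equation}
Choose $u_0<\sqrt{r_*}$ so that every point farther than $\varepsilon$ from $\cD$ equals $\psi(u)$ for some $0<|u|\le u_0$. In $\C[\Gamma]$ the words in the expansion of $B(u_0)^m$ are distinct. So its coefficients have $\ell^2$ norm $\vartheta^{m/2}$, where $\vartheta=(k-1)\sum_{j=1}^{\ell-1}u_0^{2j}<1$.

The virtually free group $\Gamma$ has the rapid decay property \cite{RD}: $\|a\|_\Gamma\le Cq^C\|a\|_2$ when $a$ is supported on lengths at most $q$. (Its use to pass to positive coefficients follows \cite{MS}.) We may therefore fix $m$ with $\|B(u_0)^m\|_\Gamma\le1/4$. For each $|u|\le u_0$, apply Lemma~\ref{norm} with $a=(B(u)^m)^*B(u)^m$ and $b=(B(u_0)^m)^*B(u_0)^m$. It shows that w.h.p. $B(u)^m$ has norm at most $1/2$ on $\one^\perp$.

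This matrix is Lipschitz in $u$, uniformly in $N$. By a finite net, w.h.p. $1-B(u)$ is invertible on $\one^\perp$ for all $|u|\le u_0$. So is $1-u\sigma$, and $E^T$ maps $\one^\perp$ onto $\one^\perp$. By eq.~(\ref{ihara}), $\psi(u)-\bJ$ is surjective on $\one^\perp$, hence invertible there.
\end{proof}

\paragraph{Approximate eigenvectors}

Fix $z$ that is not an algebraic integer. Then $\bJ-z$ is always invertible and $z\notin\{0,k\}$. We show that the values of approximate solutions of $(\bJ-z)v=0$ and $(\bJ^T-z)v=0$ near a random slot satisfy no prescribed polynomial relation.

The expression $((\bJ-z)v)_i=\sum_{\bar x=i}v(\overline{\sigma x})-zv(i)$ has $k+1$ terms. Call $i$ a \textit{witness} for a vertex set $S$ if exactly one of these terms is evaluated in $S$. Call a vertex set $F$ \textit{admissible} for $\sigma$ if $|F|\le14$ and every $S$ with $|S|\le\delta N$ has at least $|S|/112$ witnesses outside $F$. The constant $\delta$ is fixed by the next lemma.

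\begin{lemma}\label{expand}
There is $\delta>0$ with the following property. If $y_1,\dots,y_7$ are uniform slots, independent of each other and of $\sigma$, then w.h.p. $F=\{\bar y_j,\overline{\sigma^{-1}y_j}:j\le7\}$ has $14$ elements and is admissible. In particular, the empty set is admissible w.h.p.
\end{lemma}

\begin{proof}
Of the $k|S|$ arcs that end in $S$, let $a$ start in $S$ and $b$ start outside. Let $\cB_S\subset\cB$ be formed by the slots of $S$ and the slots at which these $b$ arcs start. It has $k|S|+b$ edges. Let $\chi$ be its number of nodes minus its number of edges.

If there are $o$ witnesses outside $S$, the $b$ arcs start at no more than $(b+o)/2$ vertices. A loop that meets $S$ either lies in $S$ or contains one of the $b$ arcs, so there are at most $a/\ell+b$ such loops. Therefore
\[
\chi\le|S|+\frac{b+o}2+\frac a\ell-k|S|,\qquad\text{that is,}\qquad
o\ge2\chi+(k-2)|S|+\Big(1-\frac2\ell\Big)a\ge2\chi+\frac a3 .
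\]
At least $\max(|S|-a,0)$ vertices of $S$ are also witnesses. In total there are at least $2\chi+|S|/3$.

Put $\varepsilon=1/(24(2k+1))$. For $\ell t\le n$, the probability that some $t$ nodes of $\cB$ span more than $(1+\varepsilon)t$ edges is at most
\[
\binom nt2^{kt}(\ell t/n)^{(1+\varepsilon)t}\le\big(C(t/n)^\varepsilon\big)^t .
\]
For small $\delta$, the sum over $1\le t\le(2k+1)\delta N$ is $o(1)$. Since $\cB_S$ has at most $(2k+1)|S|$ nodes, w.h.p. every $S$ with $|S|\le\delta N$ has at least $|S|/4$ witnesses. This settles the case $|S|>112$.

For $1\le|S|\le112$ we need one witness outside $F$. Passing to a component, we may assume that $\cB_S$ is connected. If it avoids $F$, any witness will do. Otherwise it lies within a bounded distance of some $y_j$. W.h.p. the balls of a fixed large radius around the $y_j$ are disjoint trees. Then $|F|=14$, $\chi=1$, and $\cB_S$ contains at most two vertices of $F$, while it contains more than two witnesses.
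\end{proof}

Write $\|v\|_p=(N^{-1}\sum_i|v(i)|^p)^{1/p}$, so that $\|v\|_\infty\le N^{1/p}\|v\|_p$. The next argument is that of Lemma 4.1 in \cite{HH}.

\begin{lemma}\label{spread}
There is $p\in(0,1)$ such that the following holds for large $N$. If $F$ is admissible and $v\ne0$ satisfies
\begin{equation}
|((\bJ-z)v)_i|\le N^{-1-1/p}\|v\|_\infty\qquad(i\notin F),
\label{approx}
\end{equation}
then $|v(i)|\ge2^{-1/p}\|v\|_p$ at more than $\delta N$ vertices.
\end{lemma}

\begin{proof}
Let $c_0=\min(1,|z|)$ and $C_0=2(k+|z|)/c_0$. Choose $p$ with $C_0^{2p}<1+1/(112(k+1))$. Put $S_t=\{i:|v(i)|\ge t\}$, and let $h>0$ maximize $t^{2p}|S_t|$. Then $h\ge N^{-1/(2p)}\|v\|_\infty$, so the error in eq.~(\ref{approx}) is below $c_0h/2$.

At a witness for $S_h$ outside $F$, one term has modulus at least $c_0h$. Another term must therefore be evaluated in $S_{h/C_0}\setminus S_h$. Each vertex occurs in at most $k+1$ equations. If $|S_h|\le\delta N$, we obtain $|S_{h/C_0}|>C_0^{2p}|S_h|$, which contradicts maximality. So $|S_h|>\delta N$. Maximality also gives $|S_{th}|\le t^{-2p}N$, whence $\|v\|_p^p\le2h^p$.
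\end{proof}

For a labelling $T$ of the slots and a uniform slot $x$, let $H(T)$, $H_\omega(T)$ and $H_\sigma(T)$ be the Shannon entropies of $T(x)$, $(T(\omega^jx))_{j<k}$ and $(T(\sigma^jx))_{j<\ell}$. Inequalities of the following kind originate in \cite{Ent}.

\begin{lemma}\label{entropy}
W.h.p., every labelling with values in $\{1,\dots,\lfloor\log N\rfloor\}$ satisfies
\begin{equation}
H(T)\le\tfrac1kH_\omega(T)+\tfrac1\ell H_\sigma(T)+N^{-1/2}.
\label{ent}
\end{equation}
\end{lemma}

\begin{proof}
Put $T'=T\circ\pi^{-1}$. The type of $T$ is the empirical law of its restrictions to the $\omega$-orbits, each read from a fixed first slot. Define the type of $T'$ in the same way with $\sigma_0$. The two types determine all three entropies.

Averaging over the first slot can only increase entropy. So at most $\exp(nH_\omega/k+nH_\sigma/\ell)$ pairs $(T,T')$ have given types. For each pair, the probability that $T=T'\circ\pi$ is at most the inverse of a multinomial coefficient, hence at most $(n+1)^{\log N}e^{-nH(T)}$. There are $\exp((\log N)^{O(1)})$ pairs of types, and a union bound over those that violate eq.~(\ref{ent}) concludes the proof.
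\end{proof}

Every subspace $\mathcal V\subset\C^N$ has an \textit{adapted basis} $v^1,\dots,v^m$, meaning that
\begin{equation}
\|v^a\|_p=1,\qquad\Big\|\sum_ac_av^a\Big\|_p\ge\max_a|c_a| .
\label{auer}
\end{equation}
As in Auerbach's lemma, it suffices to maximize the modulus of the determinant over $m$-tuples with $\|v^a\|_p\le1$.

\begin{proposition}\label{generic}
Suppose that $\sigma$ satisfies the conclusion of Lemma~\ref{entropy}, and that $F$ and $F'$ are admissible for $\sigma$ and $\sigma^{-1}$ respectively. Let $\mathcal V$ be a space of vectors satisfying eq.~(\ref{approx}). Let $\mathcal W$ be a space of vectors satisfying it with $\bJ^T,F'$ in place of $\bJ,F$. Assume that both have dimension at most $14$, and let $(v^a)$, $(w^a)$ be adapted bases. For a uniform slot $x$ put
\[
X=(v^a(\bar x))_a,\quad Y=(v^a(\overline{\sigma x}))_a,\quad
W=(w^a(\bar x))_a,\quad Z=(w^a(\overline{\sigma^{-1}x}))_a .
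\]
Let $P\ne0$ be a polynomial of bounded degree, and $\|P\|$ the largest modulus of its coefficients. Then, uniformly in all these data,
\[
\mathbb P_x\big(|P(X,Y,W,Z)|\le N^{-1/2}\|P\|\big)=o(1).
\]
\end{proposition}

\begin{proof}
\textit{Passage to a limit.} Take a sequence of counterexamples with $\|P\|=1$. By eq.~(\ref{auer}) the variables are tight. Along a subsequence the dimensions are constant, $P$ converges to a nonzero polynomial, and the values of $(X,W)$ at the slots $gx$, $g\in\Gamma$, converge jointly in law. We keep the same letters for the limit. It suffices to prove $P(X,Y,W,Z)\ne0$ almost surely.

Let $\mu$ be the common law of $X,Y$, and $\nu$ that of $W,Z$. Both have finite $p$th moments. Let $Y_j,Z_j$ be the values of $Y,Z$ at the slot $\omega^jx$. By eq.~(\ref{approx}),
\begin{equation}
zX=Y_0+\dots+Y_{k-1},\qquad zW=Z_0+\dots+Z_{k-1}.
\label{rel}
\end{equation}
By Lemma~\ref{spread} and eq.~(\ref{auer}), no nonzero linear functional of $X$ or of $W$ vanishes almost surely. Since $z\ne k$, eq.~(\ref{rel}) shows that none is almost surely constant either.

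Inequality (\ref{ent}) holds in the limit, without error term, for labels that are finite-valued, almost everywhere continuous functions of finitely many coordinates. By approximation it holds for measurable finite-valued labels. By truncation it holds for countably valued labels of finite entropy.

\textit{Absolute continuity.} Round all variables to a grid of small mesh, and let $H$ denote entropies of the rounded variables. These are finite by the moment bound. Let $\varepsilon$ be the largest conditional entropy of one variable in a relation (\ref{rel}) given the other variables of that relation. Only boundedly many cells are then possible, so $\varepsilon$ is bounded uniformly in the mesh.

Use the label $T=(X,Y,W,Z)$, and put
\[
h=H(X)+H(W),\quad h_1=H(X,W),\quad h_2=H(X,Z)=H(Y,W),\quad I=2h_2-H(T).
\]
Here $I\ge0$ is the mutual information of $(X,Z)$ and $(Y,W)$. At a vertex, the last pair $(Y_j,Z_j)$ is recovered from eq.~(\ref{rel}), so
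\[
H_\omega(T)\le h_1+(k-1)(H(T)-h_1)+2\varepsilon .
\]
Inserting this in eq.~(\ref{ent}) gives
\begin{equation}
H(T)+(k-2)h_1\le\tfrac k\ell H_\sigma(T)+2\varepsilon .
\label{star}
\end{equation}
The labels along a loop are determined by its $\ell$ pairs $(X,W)$. They are also determined by its $\ell$ pairs $(X,Z)$, and the pair that follows $(X,Z)$ is $(Y,W)$. Hence
\[
H_\sigma(T)\le\ell h_1,\qquad
H_\sigma(T)\le\ell h_2-(\ell-1)I=\tfrac\ell2H(T)-(\tfrac\ell2-1)I .
\]
With eq.~(\ref{star}), these bounds give respectively
\[
h_1-\tfrac12H(T)\ge-\varepsilon,\qquad
(k-2)\big(h_1-\tfrac12H(T)\big)+k\big(\tfrac12-\tfrac1\ell\big)I\le2\varepsilon .
\]
Since $\ell\ge3$, we conclude that $I\le C\varepsilon$, and so $h_1\ge h-I\ge h-C\varepsilon$. If $k\ge3$, the last display also gives $H(T)\ge2h_1-C\varepsilon$. If $k=2$, the relation $zX=Y_0+Y_1$ gives
\[
h_2=H(Y_1,W)\ge H(W)+H(Y_1\mid Y_0,W)\ge H(W)+H(X\mid Y_0,W)-\varepsilon\ge h-I-\varepsilon .
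\]
In both cases
\begin{equation}
H(X)+H(Y)+H(W)+H(Z)-H(T)\le C\varepsilon .
\label{tc1}
\end{equation}
Now repeat the argument with $W=Z=0$. Then eq.~(\ref{ent}) gives $H_\omega(T)\ge kH(T)-kH(X)\ge kH(X)-C\varepsilon$, and therefore
\begin{equation}
\textstyle\sum_jH(Y_j)-H(Y_0,\dots,Y_{k-1})\le C\varepsilon .
\label{tc2}
\end{equation}
The left sides of eqs.~(\ref{tc1}) and (\ref{tc2}) are relative entropies with respect to the products of the marginals. Let the mesh tend to zero and use the lower semicontinuity of relative entropy. We find
\begin{equation}
\operatorname{law}(X,Y,W,Z)\ll\mu\otimes\mu\otimes\nu\otimes\nu,\qquad
\operatorname{law}(Y_0,\dots,Y_{k-1})\ll\mu^{\otimes k}.
\label{ac}
\end{equation}

\textit{Hyperplanes are null.} This step follows Lemma 4.3 of \cite{HH}. Replace $X$ by a nonzero linear functional of $X$, and $W$ by $0$. All of the above still applies. Suppose that the set $\mathcal A$ of atoms of $X$ is not empty. By eqs.~(\ref{rel}) and (\ref{ac}), $X\in\mathcal A$ implies $Y\in\mathcal A$ almost surely. These events have equal probability, so they coincide. The label $1_{\mathcal A}(X)$ is thus constant on vertices and on loops. Since $1/k+1/\ell<1$, eq.~(\ref{ent}) forces its entropy to vanish. So $X$ is purely atomic.

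In that case $\varepsilon\to0$ with the mesh. Indeed, a fine grid separates any finite set of atoms, so the missing cell in eq.~(\ref{rel}) can be guessed with error probability $o(1)$. It has boundedly many possible values, and Fano's inequality applies. By eq.~(\ref{tc2}) the $Y_j$ are independent.

The mass functions $\mu^{*k}$ and $\mu$ then have the same $\ell^2$ norm, by eq.~(\ref{rel}). But $\mu^{*k}$ is an average of translates of $\mu$, and different translations give different measures. Strict convexity forces $\mu^{*(k-1)}$, and hence $\mu$, to be a point mass. This was excluded above.

\textit{Hypersurfaces are null.} Return to the vector $X$. Suppose that $\mu$ charges a proper irreducible algebraic variety $V$, and take $V$ of least dimension. By eqs.~(\ref{rel}) and (\ref{ac}) and Fubini's theorem, there is a vector $c$ such that $\mu(zV-c-y)>0$ for a set of $y$ of positive $\mu$-measure.

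Distinct translates of $zV$ meet in lower dimension, hence in a null set. So only countably many of them are charged. The points $y$ therefore lie in countably many cosets of the group of translations that preserve $zV$. This group is Zariski closed and proper, so it is a proper linear subspace. One of its cosets is charged, which contradicts the previous step.

Thus $\mu$ charges no algebraic hypersurface, and by symmetry neither does $\nu$. Fubini's theorem and eq.~(\ref{ac}) give $P(X,Y,W,Z)\ne0$ almost surely.
\end{proof}

\paragraph{The smallest singular value}

Exchanging two slots multiplies $\det(\bJ-z)$ by a $2\times2$ determinant. That determinant contains resolvent entries near the diagonal, which Proposition~\ref{generic} does not control. We eliminate them by comparing seven exchanges.

Give the $2\times2$ matrices the Euclidean norm. For $A=(A_1,\dots,A_7)\in\C^{28}$, form the $7\times6$ matrix whose $j$th row consists of $\det A_j$, the four entries of $A_j$, and $1$. Let $P_0(A)$ be the product of its seven maximal minors. The six functions that make up a row are linearly independent, so $P_0$ is a nonzero polynomial.

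\begin{lemma}\label{seven}
Suppose that $A$ has distance at least $\varepsilon>0$ from $\{P_0=0\}$. Then $\min_{i\ne j}\|A_i-A_j\|\ge\varepsilon$, and for every $2\times2$ matrix $D$,
\[
\max_j|\det(A_j-D)|\ge\frac\varepsilon{24}\min_{i\ne j}\|A_i-A_j\| .
\]
\end{lemma}

\begin{proof}
The first claim holds because $P_0$ vanishes when two of the matrices coincide. Relabel so that $A_1,\dots,A_5$ maximize the modulus of the $5\times5$ determinant with rows $(A_j,1)$. This determinant is nonzero, since $P_0(A)\ne0$. By Cramer's rule, the barycentric coordinates of $A_6$ and $A_7$ with respect to these five points have modulus at most one.

Let $f$ be $\det(\cdot-D)$ minus its complex affine interpolant at $A_1,\dots,A_5$. For $i=6,7$ we get $|f(A_i)|\le6\max_j|\det(A_j-D)|$. The function $\det(\cdot-D)-\det(\cdot)$ is affine. So the minor with rows $1,\dots,5,i$, viewed as a function of $A_i$, is a nonzero multiple of $f$. Hence $f$ has no zero at distance less than $\varepsilon$ from $A_i$.

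Factoring the quadratic $f$ along complex lines through $A_i$ gives $\|\nabla f(A_i)\|\le2|f(A_i)|/\varepsilon$. Finally, $\nabla f(A_6)-\nabla f(A_7)$ is the cofactor matrix of $A_6-A_7$, whose norm is $\|A_6-A_7\|$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{smin}]
Let $\bG=(\bJ-z)^{-1}$ and $G_*=\max_{i,j}|G_{ij}|$. For slots $x,y$ write $G(x,y)=G_{\bar x\bar y}$ and
\[
K(x,y)=\begin{pmatrix}G(\sigma x,y)&G(\sigma x,\sigma^{-1}y)\\G(x,y)&G(x,\sigma^{-1}y)\end{pmatrix}.
\]
Let $\sigma'$ be the conjugate of $\sigma$ by the transposition of $x$ and $y$. Let $\bJ'$ be its adjacency matrix, and put $R(x,y)=\det(\bJ'-z)/\det(\bJ-z)$. If $x$ and $y$ lie in different loops and $a=e_x-e_y$, then $\sigma'=\sigma-aa^T\sigma-\sigma aa^T$. Sylvester's determinant identity gives
\begin{equation}
R(x,y)=\det\big(1-K(x,x)-K(y,y)+K(x,y)+K(y,x)\big).
\label{ratio}
\end{equation}

Take independent uniform slots $x,y_1,\dots,y_7$, and put
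\[
A_j=K(x,y_j)+K(y_j,x)-K(y_j,y_j),\qquad D=K(x,x)-1 .
\]
By eq.~(\ref{ratio}), w.h.p. $R(x,y_j)=\det(A_j-D)$ for all $j$. Let $\mathcal V$ be spanned by the columns of $\bG$ indexed by $F=\{\bar y_j,\overline{\sigma^{-1}y_j}\}_j$. Let $\mathcal W$ be spanned by the rows indexed by $F'=\{\bar y_j,\overline{\sigma y_j}\}_j$. These vectors solve their equations exactly outside $F$ and $F'$. By Lemmas~\ref{expand} and \ref{entropy}, w.h.p. both spaces have dimension $14$ and Proposition~\ref{generic} applies to them.

Given $\sigma$ and the $y_j$, we have $A=\Phi(X,Y,W,Z)$ for an affine map $\Phi$. Indeed, $K(y_j,x)$ is linear in $(W,Z)$. The $28$ entries of the matrices $K(x,y_j)$ are the coordinates of $\Lambda X$ and $\Lambda Y$, where the invertible matrix $\Lambda$ expresses the columns of $\bG$ in the adapted basis. The entries of $\Lambda^{-1}$ are the numbers $((\bJ-z)v^a)_i$ with $i\in F$, so $\|\Lambda^{-1}\|\le CN^{1/p}$. In particular $\Phi$ is onto, and $P_0\circ\Phi$ is a nonzero polynomial.

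By eq.~(\ref{auer}), w.h.p. $\|(X,Y,W,Z)\|\le\log N$. On the unit ball around this point, the gradient of $P_0\circ\Phi$ is then at most $C(\log N)^C\|P_0\circ\Phi\|$. By Proposition~\ref{generic}, w.h.p. $P_0\circ\Phi$ has no zero within distance $1/N$ of the point. Varying only $X$ and $Y$, we conclude that w.h.p.
\begin{equation}
\operatorname{dist}(A,\{P_0=0\})\ge cN^{-1-1/p}.
\label{far}
\end{equation}

We claim next that w.h.p.
\begin{equation}
\min_{i\ne j}\|A_i-A_j\|\ge N^{-C}\max(1,G_*).
\label{sep}
\end{equation}
If $G_*\le N^{1+1/p}$, this follows from eq.~(\ref{far}) and Lemma~\ref{seven}. Otherwise let $u$ be a row of $\bG$ with $\|u\|_\infty=G_*$, chosen as a function of $\sigma$. It satisfies eq.~(\ref{approx}) for $\bJ^T$ with an empty exceptional set. Apply Proposition~\ref{generic} to the spaces $\{0\}$ and $\C u$, with $y_i$ as the random slot and $y_j$ held fixed. It gives w.h.p. $|u(\bar y_i)-u(\bar y_j)|\ge N^{-1/2-1/p}G_*$.

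So the vector $v=\bG(e_{\bar y_i}-e_{\bar y_j})\in\mathcal V$ has $\|v\|_\infty\ge N^{-1/2-1/p}G_*$. One of its coordinates in the adapted basis therefore has modulus at least $cN^{-1/2-2/p}G_*$. The lower left entry of $A_i-A_j$ is $v(\bar x)$ plus an affine function of $W$, and these coordinates are its coefficients in $X$. Another application of Proposition~\ref{generic} proves eq.~(\ref{sep}).

By Lemma~\ref{seven} and eqs.~(\ref{far}) and (\ref{sep}), there is $C_1$ such that w.h.p.
\[
\max_j|R(x,y_j)|\ge N^{-C_1}\max(1,G_*).
\]
Let $\beta$ be the conditional probability, given $\sigma$ and $x$, that $|R(x,y)|$ falls below this threshold for a single uniform $y$. We have shown that $\E\beta^7\to0$, so $\E\beta\to0$. Thus w.h.p.
\[
|R(x,y)|\ge N^{-C_1}\max(1,G_*).
\]
The map $(\sigma,x,y)\mapsto(\sigma',x,y)$ is a measure-preserving involution that replaces $R$ by $1/R$. Since $|R|\ge N^{-C_1}$ w.h.p., also $|R|\le N^{C_1}$ w.h.p. Hence $G_*\le N^{2C_1}$ w.h.p., and $\|\bG\|\le NG_*$.
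\end{proof}

\paragraph{Convergence of the spectrum}

\begin{proof}[Proof of Theorems~\ref{main} and \ref{edge}]
We use Girko's Hermitization \cite{BC}. Let $\nu_{N,z}$ be the empirical distribution of the singular values of $\bJ-z$. It is supported in $[0,k+|z|]$, and by local convergence it tends weakly to $\nu_z$ in probability.

The operator $b=k^{-1}\Pi\sigma\Pi-z$ is unitarily equivalent to the direct sum of $\bJ-z$ and the scalar $-z$ in dimension $n-N$. Apply Lemma~\ref{trace} to $b^*b$, with a smooth cutoff that equals $1$ on $[0,t^2]$, vanishes beyond $4t^2$, and has $C^{10}$ norm $O(t^{-20})$. The scalar block contributes equally to the trace and to $n\mu_0$. With Proposition~\ref{brown} we get
\[
\E\nu_{N,z}([0,t])\le\nu_z([0,2t])+Ct^{-20}/N\le Ct\qquad(N^{-1/21}\le t\le1).
\]
Suppose that $z$ is not an algebraic integer. On the event of Theorem~\ref{smin},
\[
\int\log_+(\varepsilon/t)\,d\nu_{N,z}(t)=\int_{N^{-K}}^\varepsilon\nu_{N,z}([0,t])\,\frac{dt}t .
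\]
The right side has expectation at most $C\varepsilon+CN^{-1/21}\log N$. Letting $N\to\infty$ and then $\varepsilon\to0$, we find that
$U_N(z)=N^{-1}\log|\det(\bJ-z)|$ tends to $U(z)$ in probability. This holds for almost every $z$.

All eigenvalues have modulus at most $k$, so the $U_N$ are uniformly bounded in $L^2$ of any disc. By uniform integrability, $\E\int|U_N-U|\to0$ on every disc. The empirical eigenvalue distribution is $\Delta U_N/2\pi$, so Theorem~\ref{main} follows from Proposition~\ref{brown}.

The density is positive on $\cD$, which is the closure of its interior. So for each $\varepsilon>0$, w.h.p. every point of $\cD$ lies within $\varepsilon$ of an eigenvalue of $\bJ$ on $\one^\perp$. Together with Proposition~\ref{out}, this proves Theorem~\ref{edge}.
\end{proof}

\paragraph{Spectral gap and synchronization}

Order the eigenvalues by increasing real part, so that $\lambda_N=k$. As in \cite{MNB}, the \textit{spectral gap} is $g=(k-\re\lambda_{N-1})/k$ and the \textit{eigenratio} is $Q=(k-\re\lambda_1)/(k-\re\lambda_{N-1})$.

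\begin{corollary}
Fix $k\ge2$ and $\ell\ge3$. Let $\lambda_+=r_*^{-1/2}+(k-1)r_*^{(\ell-1)/2}$, and let $\lambda_-$ be the least real part on the curve (\ref{hypo}), which is $-\lambda_+$ for even $\ell$. Then, in probability,
\[
g\to1-\frac{\lambda_+}k,\qquad Q\to\frac{k-\lambda_-}{k-\lambda_+}.
\]
The limiting gap is positive, increases strictly with $\ell$, and tends to $1-k^{-1/2}$ as $\ell\to\infty$.
\end{corollary}

\begin{proof}
Equation~(\ref{rstar}) gives $(k-1)r_*^\ell=kr_*-1$. With $v=r_*^{-1/2}\in(1,\sqrt k)$ this yields
\[
\lambda_+=v+\sqrt{(k-1)(k-v^2)} .
\]
The right side decreases strictly from $k$ to $\sqrt k$ on this interval, and $v$ increases strictly to $\sqrt k$ with $\ell$. In particular $\lambda_+<k$. The limits now follow from Theorem~\ref{edge}, because $\lambda_\pm$ are the extreme real parts on $\cD$.
\end{proof}

This proves, for directed graphs with $\ell\ge3$, the growth of the gap observed numerically in \cite{MNB}. For example, $k=2$ and $\ell=3$ give $r_*=(\sqrt5-1)/2$ and a limiting gap of about $0.055$, compared with about $0.293$ for $\ell\to\infty$. The limiting eigenratio tends to $(k+\sqrt k)/(k-\sqrt k)$ as $\ell\to\infty$. The value $2k/(k-\sqrt k)$ quoted in \cite{MNB} would require an eigenvalue near $-k$, which Theorem~\ref{edge} excludes in this ensemble.

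\paragraph{Conclusions}

For every fixed loop length $\ell\ge3$ and degree $k\ge2$, the eigenvalues of a random directed Husimi graph follow the explicit law (\ref{density}), and the nontrivial spectrum converges to a filled hypotrochoid. Relative to the oriented Kesten-McKay law, the loops deform the support and replace the constant $k-1$ by a rational function of $r$. The proof of Proposition~\ref{generic} uses compactness, so it gives no rate of convergence. Rates, irregular Husimi graphs and local eigenvalue statistics are not treated here.

\end{document}
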